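# AN ELEMENTARY PROOF OF FINITE CONVERGENCE OF THE LASSERRE HIERARCHY FOR CONVEX POLYNOMIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Laurent showed that the Lasserre hierarchy of a convex polynomial optimization problem is exact after finitely many steps, provided that the Slater condition holds, the quadratic module is Archimedean, and the objective has a positive definite Hessian at the minimizer. [*SIAM J. Optim.* **21**, 824–832, 2011.] The earlier arguments known to us rest on Scheiderer's local-global principle or on the matrix version of Putinar's theorem. We give a short, self-contained proof that needs neither. Its tools are the linear Farkas lemma, Taylor's formula and the binomial theorem. Under the same assumptions, the construction also bounds the number of steps, linearly in a condition number of the problem.

**Key words.** convex polynomial optimization, Lasserre hierarchy, finite convergence, sums of squares, Bernstein basis.

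**AMS subject classifications.** 90C22, 90C23, 90C25

**1. Polynomial optimization and Lasserre's relaxations.** Let $p_0,\dots,p_m\in\mathbb R[x]$ be polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$. The problem studied in this note is

$$p_{\min}=\min_{x\in\mathcal F}p_0(x),\qquad \mathcal F:=\{x\in\mathbb R^n\mid p_i(x)\ge0\ (i=1,\dots,m)\}.\tag{1.1}$$

Write $\Sigma^2$ for the cone of sums of squares in $\mathbb R[x]$, and

$$\mathcal M(p_1,\dots,p_m):=\Sigma^2+p_1\Sigma^2+\dots+p_m\Sigma^2\tag{1.2}$$

for the quadratic module of the constraints. Restricting each of the $m+1$ summands to degree at most $2t$ gives the truncation $\mathcal M_t(p_1,\dots,p_m)$. The hierarchy of Lasserre [10] consists of the semidefinite programming bounds

$$\rho_t:=\sup\{\lambda\mid p_0-\lambda\in\mathcal M_t(p_1,\dots,p_m)\}\le p_{\min}.\tag{1.3}$$

If $p_0-p_{\min}\in\mathcal M(p_1,\dots,p_m)$, then $\rho_t=p_{\min}$ for all large $t$, and the hierarchy converges finitely.

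**1.1. The convex case.** De Klerk and Laurent [9, Theorem 3.2] established this membership under the following hypotheses, which we adopt unchanged.

ASSUMPTION 1. *Problem (1.1) has these properties:*

1. *(Convexity) Each of $p_0,-p_1,\dots,-p_m$ is convex on $\mathbb R^n$.*
2. *(Slater condition) Some $x_0\in\mathcal F$ satisfies $p_i(x_0)>0$ for every constraint $p_i$ that is not affine.*
3. *(Archimedean condition) For some $R>0$, the polynomial $g:=R^2-\|x\|^2$ lies in $\mathcal M(p_1,\dots,p_m)$.*
4. *(Curvature) $\nabla^2p_0(x^*)\succ0$ at a minimizer $x^*$ of (1.1).*

By parts 2 and 3, the set $\mathcal F$ is nonempty and compact, so a minimizer exists.

**1.2. Earlier proofs.** There are two established routes, and both begin with the Lagrangian $q$ of (1.1). The proof in [9], and its extension by Jeyakumar, Pham and Li [8], apply to $q$ a consequence of Scheiderer's local-global principle [14].

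The route closest to ours is that of Lasserre [11, Theorem 3.4], who assumes $\nabla^2p_0\succ0$ on all of $\mathcal F$. Following Helton and Nie [5], he writes $q=(x-x^*)^TH(x)(x-x^*)$, where $H$ is an integral of the Hessian of $q$. He then applies to $H$ the matrix version of Putinar's theorem (see Scherer and Hol [15]). This argument adapts to Assumption 1, and it is the shortest earlier one that we know, but it leaves the main work to the matrix theorem. That theorem also underlies the recent finite convergence results in [4, 7].

The constructive proof of the matrix theorem has three stages (see Huang [6, §1], and Schweighofer [16] for the scalar case). First, a matrix that is positive definite on $\mathcal F$ is corrected, using the constraints, until it is positive definite on a surrounding simplex. Second, Pólya's theorem is applied on the simplex. Third, the resulting products of linear polynomials are placed in the quadratic module.

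Our observation is that the first stage, which is the hard one, can be dropped here: under Assumption 1 the matrix $H$ is already positive definite on all of $\mathbb R^n$. We may therefore work on the cube $[-R,R]^n$, where the other two stages reduce to the binomial theorem and the identity $R^2-x_j^2=g+\sum_{l\ne j}x_l^2$. The individual ingredients are classical, and our contribution is this shortcut. The complete proof occupies Sections 2 and 3. Section 4 derives a degree bound and is not needed for the theorem.

**2. Convex optimization and Lagrange multipliers.** Like the earlier proofs, ours starts from the Karush–Kuhn–Tucker conditions [13, §28]. For completeness, we recall how they follow from the linear Farkas lemma: if $c^Tw\ge0$ for every $w$ that satisfies finitely many given inequalities $a_i^Tw\ge0$, then $c$ is a nonnegative combination of the $a_i$.

LEMMA 2.1. *Under parts 1 and 2 of Assumption 1, every minimizer $x^*$ of (1.1) admits a vector $\bar y\in\mathbb R^m_+$ with*

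$$\nabla p_0(x^*)=\sum_{i=1}^m\bar y_i\nabla p_i(x^*),\qquad \bar y_ip_i(x^*)=0\quad(i=1,\dots,m).$$

*Proof.* Let $J:=\{i\ge1\mid p_i(x^*)=0\}$, and suppose that $\nabla p_i(x^*)^Tw\ge0$ for all $i\in J$. For $\epsilon>0$ put $w_\epsilon:=w+\epsilon(x_0-x^*)$. Concavity gives $\nabla p_i(x^*)^Tw_\epsilon\ge\epsilon p_i(x_0)$ for $i\in J$. The right-hand side is nonnegative, and it is positive if $p_i$ is not affine. Hence $x^*+sw_\epsilon\in\mathcal F$ for small $s>0$, so that $\nabla p_0(x^*)^Tw_\epsilon\ge0$. Letting $\epsilon\to0$ gives $\nabla p_0(x^*)^Tw\ge0$. The Farkas lemma now provides $\bar y_i$ for $i\in J$, and we set the other $\bar y_i$ to zero. $\square$

**3. Finite convergence of the hierarchy.**

**3.1. Bernstein expansions.** For an integer $N\ge1$, the Bernstein polynomials in one and in $n$ variables are

$$b_k(z):=\binom Nk z^k(1-z)^{N-k}\quad(0\le k\le N),\qquad B_{\mathbf k}(u):=\prod_{j=1}^nb_{k_j}(u_j)\quad(\mathbf k\in\{0,\dots,N\}^n).$$

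The next lemma goes back to Bernstein [2] and Pólya [12] in the scalar case. Matrix versions on the simplex appear in [15] and [6]. The proof is essentially Pólya's.

LEMMA 3.1. *Let $F(u)=\sum_\alpha F_\alpha u^\alpha$ be a symmetric matrix polynomial that is positive definite on $[0,1]^n$. For every sufficiently large $N$, there are constant matrices $C_{\mathbf k}\succ0$ with $F=\sum_{\mathbf k}B_{\mathbf k}C_{\mathbf k}$.*

*Proof.* For $0\le a\le N$ define

$$\varphi_{a,N}(z):=\prod_{l=0}^{a-1}\frac{z-l/N}{1-l/N}.$$

The number $\binom Nk\varphi_{a,N}(k/N)$ equals $\binom{N-a}{k-a}$ if $k\ge a$, and zero otherwise. So the binomial theorem gives

$$z^a=z^a\big(z+(1-z)\big)^{N-a}=\sum_{k=0}^N\varphi_{a,N}(k/N)\,b_k(z).$$

For $N\ge\deg F$, substitute this for each factor $u_j^{\alpha_j}$ in $F$ to get

$$F=\sum_{\mathbf k}B_{\mathbf k}\,F_N(\mathbf k/N),\qquad\text{where }F_N(u):=\sum_\alpha F_\alpha\prod_{j=1}^n\varphi_{\alpha_j,N}(u_j).\tag{3.1}$$

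As $N\to\infty$, we have $\varphi_{a,N}(z)\to z^a$ uniformly on $[0,1]$, and thus $F_N\to F$ uniformly on $[0,1]^n$. By compactness, $F_N$ is positive definite on $[0,1]^n$ for all large $N$. Take $C_{\mathbf k}:=F_N(\mathbf k/N)$. $\square$

**3.2. The main theorem.** We can now write down the certificate.

THEOREM 3.2 (de Klerk and Laurent [9]). *If problem (1.1) satisfies Assumption 1, then*

$$p_0-p_{\min}\in\mathcal M(p_1,\dots,p_m).$$

*Proof.* Take $\bar y$ from Lemma 2.1 and put $q:=p_0-p_{\min}-\sum_i\bar y_ip_i$. Then $q(x^*)=0$ and $\nabla q(x^*)=0$, so Taylor's formula reads

$$q(x)=(x-x^*)^TH(x)(x-x^*),\qquad H(x):=\int_0^1(1-s)\,\nabla^2q\big(x^*+s(x-x^*)\big)\,ds.\tag{3.2}$$

Here $H$ is a symmetric matrix polynomial. By convexity, $\nabla^2q\succeq\nabla^2p_0\succeq0$ everywhere. The integrand is therefore positive semidefinite for all $s\in[0,1]$, and it is positive definite at $s=0$. Since it is continuous in $s$, we get $H(x)\succ0$ for every $x\in\mathbb R^n$.

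Change variables by $u_j:=(R+x_j)/(2R)$, and apply Lemma 3.1 to $F(u):=H(x)$ with $N$ even. This yields

$$q(x)=\sum_{\mathbf k}B_{\mathbf k}(u)\,\big\|C_{\mathbf k}^{1/2}(x-x^*)\big\|^2.\tag{3.3}$$

The cone $\mathcal M(g)=\Sigma^2+g\Sigma^2$ is closed under products, because $g^2$ is a square. As $N$ is even, each factor $b_{k_j}(u_j)$ of $B_{\mathbf k}(u)$ is either a square or a square times

$$u_j(1-u_j)=\frac{R^2-x_j^2}{4R^2}=\frac1{4R^2}\Big(g+\sum_{l\ne j}x_l^2\Big)\in\mathcal M(g).\tag{3.4}$$

Hence $q\in\mathcal M(g)$ by (3.3). Part 3 of Assumption 1 gives $\mathcal M(g)\subseteq\mathcal M(p_1,\dots,p_m)$, and so $p_0-p_{\min}=q+\sum_i\bar y_ip_i$ lies in $\mathcal M(p_1,\dots,p_m)$. $\square$

REMARK 3.1. *The matrix $H$ stays positive definite even where the Hessian is singular. For the example $\min_{x\in[-1,1]}x^4+2x$ of [9], the second derivative vanishes at $0$, whereas $H(x)=(x+x^*)^2+2(x^*)^2$ with $x^*=-2^{-1/3}$. Helton and Nie [5] exploit the same effect of integration in their work on semidefinite representations.*

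REMARK 3.2. *Parts 2 and 4 of Assumption 1 serve only to provide multipliers as in Lemma 2.1 for which $\nabla^2q(x^*)\succ0$. Under parts 1 and 3, the proof thus works whenever such multipliers exist. This covers the variants in [9, Remark 3.1] and [8, Corollary 3.1].*

**4. A bound on the rank of the hierarchy.** In [9], the least $t$ with $\rho_t=p_{\min}$ is called the *rank* of the hierarchy. It is shown there that the rank cannot be bounded in terms of the input size alone (in the real number model), and it is suggested that the rank may depend on the least eigenvalue $\mu$ of $\nabla^2p_0(x^*)$. Huang [7] has bounded the rank for general problems that satisfy linear independence, strict complementarity and second order sufficiency at every minimizer. That bound involves Łojasiewicz constants, among other parameters.

Under Assumption 1, the certificate (3.3) gives a bound directly. With $F=\sum_\alpha F_\alpha u^\alpha$ as in the proof of Theorem 3.2, and $\|\cdot\|$ the spectral norm, define the condition number

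$$\kappa:=\frac1\mu\sum_\alpha\|F_\alpha\|.$$

It depends on $R$ and on the chosen multipliers $\bar y$.

THEOREM 4.1. *Let Assumption 1 hold, with $g\in\mathcal M_{t_0}(p_1,\dots,p_m)$. Then $\rho_t=p_{\min}$ for*

$$t=t_0+n\left\lceil d^4\kappa/4\right\rceil.$$

*Proof.* We first show that $H(x)\succeq(\mu/d^2)I$ for all $x$. (Related integral inequalities appear in [1, 17].) Fix $x$ and a unit vector $v$, and let

$$G(r):=\int_0^r(1-s)\,v^T\nabla^2q\big(x^*+s(x-x^*)\big)v\,ds.$$

This polynomial has degree at most $d$ and maps $[0,1]$ into $[0,G(1)]$. By Markov's inequality [3, §5.1], a polynomial of degree at most $d$ that maps $[0,1]$ into an interval of length $\Delta$ has derivative at most $d^2\Delta$ in absolute value on $[0,1]$. Hence $\mu\le G'(0)\le d^2G(1)=d^2\,v^TH(x)v$, as claimed.

Set $N:=2\lceil d^4\kappa/4\rceil$. Since $x^*\in[-R,R]^n$, we have $\kappa\ge\|H(x^*)\|/\mu\ge1/2$. As $d\ge2$, this gives $N\ge d$, so (3.1) applies.

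Draw $a\le N$ balls with replacement from an urn of $N$ balls, of which $k$ are marked. All draws are marked with probability $(k/N)^a$. Conditional on no ball being repeated, this probability is $\varphi_{a,N}(k/N)$. The two numbers therefore lie in $[0,1]$, and they differ by at most the probability of a repetition, which is at most $a^2/(2N)$. Since $\sum_j\alpha_j^2\le d^2$ for each monomial of $F$, it follows that

$$\|F_N(\mathbf k/N)-F(\mathbf k/N)\|\le\frac{d^2}{2N}\sum_\alpha\|F_\alpha\|=\frac{d^2\kappa\mu}{2N}\le\frac\mu{d^2}.$$

Thus $C_{\mathbf k}=F_N(\mathbf k/N)\succeq0$, and (3.3) holds for this $N$.

It remains to count degrees. By (3.4), each $b_{k_j}(u_j)$ lies in $\mathcal M_{N/2}(g)$, so $B_{\mathbf k}(u)\in\mathcal M_{nN/2}(g)$. Hence $q=\sigma_0+\sigma_1g$ for some $\sigma_0,\sigma_1\in\Sigma^2$ with $\deg\sigma_0\le nN+2$ and $\deg\sigma_1\le nN$. Now $t=t_0+nN/2$, where $t_0\ge1$, and $2t\ge d$. So both $q$ and $\sum_i\bar y_ip_i$ lie in $\mathcal M_t(p_1,\dots,p_m)$. $\square$

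For example, fix a convex form $p$ of degree at least 4 that is not a sum of squares, and minimize $p+\epsilon\|x\|^2$ subject to $1-\|x\|^2\ge0$. The proof of [9, Theorem 4.2] shows that the rank is unbounded as $\epsilon\to0$. Here $x^*=0$, $\bar y=0$ and $\mu=2\epsilon$, so Theorem 4.1 shows that the rank is $O(1/\epsilon)$.

**5. Conclusion and summary.** Under Assumption 1, the integrated Hessian of the Lagrangian is positive definite on the whole space. Its Bernstein expansion on a cube is then already a sum of squares certificate of optimality. This proves the theorem of de Klerk and Laurent at full strength, without the theorems of Scheiderer or Putinar (Theorem 3.2). The same expansion bounds the rank of the hierarchy linearly in the condition number $\kappa$ (Theorem 4.1). We do not claim that this bound is sharp.
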